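\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\HATL}{\ensuremath{\mathsf{HumanATL}[\mathcal F]}}
\newcommand{\HATLr}{\ensuremath{\mathsf{HumanATL}_{\mathrm r}[\mathcal F]}}
\newcommand{\HATLR}{\ensuremath{\mathsf{HumanATL}_{\mathrm R}[\mathcal F]}}
\newcommand{\NatATL}{\textsf{NatATL}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\R}{\mathbin{\mathbf R}}
\newcommand{\SE}{\Sigma_2^{\mathrm{EXP}}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Op}{\mathit{Op}}
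\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\code}{\mathit{code}}
\newcommand{\win}{\mathit{win}}
\newcommand{\lose}{\mathit{lose}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\halt}{\mathit{stop}}
\newcommand{\flip}{\mathsf f}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}
\newcommand{\start}{{\triangleright}}

\title{When Natural Strategies Meet Binary Bounds and Costly Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural strategies describe the agents of a Multi-Agent System by short lists of guarded rules. The logic \HATL\ of Aruta, Improta, Malvone, and Murano bounds the size of these lists by $k$, bounds the cost of their actions by $b$, and gives goals fuzzy degrees. For strategies with recall, model checking was shown to be in PSPACE when $k$ and $b$ are unary, without a matching lower bound. Binary bounds were left open. We prove that, for either encoding of $b$, the problem is in P for fixed $k$, PSPACE-complete for unary $k$, and EXPSPACE-complete for binary $k$. The last lower bound needs only one strategic operator, a one-agent coalition, and a crisp safety goal without costs, so it already holds for \NatATL. We then consider \emph{consuming} models, in which every cost-free action leads to a sink. There, model checking with recall is $\Delta_3^P$-complete if both bounds are unary, and $\mathrm P^{\SE}$-complete if both are binary. With a single operator it is $\Sigma_2^P$-complete and $\SE$-complete, respectively. For memoryless strategies on arbitrary models, the problem stays $\Delta_2^P$-complete under binary bounds. Throughout, models are explicit, budgets apply to whole plays, and fuzzy terms can be evaluated in polynomial time.
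\end{abstract}

\section{INTRODUCTION}

The verification of Multi-Agent Systems (MAS) often comes down to asking what a group of agents can guarantee against all the others. \emph{Alternating-time Temporal Logic} (\textsf{ATL}) \cite{AHK} is the standard language for such questions. Its strategies are arbitrary functions, and nothing ensures that a person could remember them or that a device could afford to execute them.

\emph{Natural strategies} \cite{JMM} answer the first concern. They are ordered lists of rules, and the logic \NatATL\ bounds the total size $k$ of their guards. Aruta et al.\ \cite{AIMM} answer the second with \HATL, which adds a non-refillable budget $b$ and fuzzy goals. They show that memoryless model checking is in P for fixed bounds and $\Delta_2^P$-complete for variable bounds, and that model checking with recall is in PSPACE.

Their analysis gives no matching lower bound for recall. It also measures $k$ and $b$ in unary and explicitly leaves the binary case open, although a battery capacity would normally be written in positional notation. Finally, it does not ask whether verification becomes easier when agents must pay for every move, which is the situation that motivates the logic.

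\paragraph{Our Contribution.}
We prove the results in Table~\ref{tab}. They assume explicit models, budgets charged along whole plays, and polynomial-time evaluation of fuzzy terms. Two of them require most of the work.

First, with recall and binary $k$, it is EXPSPACE-complete to check the single formula $\coop{1}^{\le k}_{\le 0}\mathbf G\neg\lose$ on crisp two-agent models without costs (Theorem~\ref{thm:expspace}). The proof uses no nesting, no alternation of strategy quantifiers, and no compound temporal goal.

Second, we determine the effect of the budget on \emph{consuming} models, where the only free moves are those that end the game. For unary bounds, the PSPACE bound of \cite{AIMM} improves to $\Delta_3^P$. For binary bounds, EXPSPACE improves to $\mathrm P^{\SE}$. Both bounds are tight (Theorem~\ref{thm:consuming}). One mixed encoding remains open on these models.

\begin{table}[h]
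\centering\small
\begin{tabular}{lllll}
\toprule
$k$ & $b$ & Memoryless & Recall & Recall, consuming models\\
\midrule
fixed & either & in P & in P & in P\\
unary & unary & $\Delta_2^P$-complete \cite{AIMM} & PSPACE-complete & $\Delta_3^P$-complete\\
unary & binary & $\Delta_2^P$-complete & PSPACE-complete & PSPACE-complete\\
binary & unary & $\Delta_2^P$-complete & EXPSPACE-complete & in $\mathrm P^{\SE}$\\
binary & binary & $\Delta_2^P$-complete & EXPSPACE-complete & $\mathrm P^{\SE}$-complete\\
\bottomrule
\end{tabular}
\caption{Model checking \HATL. For recall, \cite{AIMM} gives membership in PSPACE for unary bounds.}
\label{tab}
\end{table}

\paragraph{Related Works.}
The closest results are those of \cite{AIMM} and the earlier ones for \NatATL\ \cite{JMM}, namely $\Delta_2^P$-completeness without recall and membership in PSPACE with recall. Belardinelli et al.\ \cite{BJM} prove PSPACE-completeness for a fuzzy Strategy Logic with natural strategies. Their lower bound comes from linear-time goals, which \HATL\ lacks. Berthon et al.\ \cite{BKMM} state a $\Delta_2^P$ bound for a probabilistic variant with deterministic recall strategies, based on checking a fixed strategy in polynomial time. By Theorem~\ref{thm:pspace}, no such bound holds in our setting unless PSPACE equals $\Delta_2^P$. Recent work treats the practical cost of enumerating natural strategies \cite{AMMPR} and strategic abilities in succinct models \cite{HMMT}. In our hard instances, only numerical bounds are succinct.

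Our reductions borrow several ideas. An opponent who secretly checks one part of a computation comes from Reif \cite{Reif}, and expressions that match all faulty computations come from Meyer and Stockmeyer \cite{MS}. We count states with fooling sets \cite{Birget}. Jiang and Ravikumar \cite{JR} force the states of an automaton and let a universality question decide whether more are needed. The simulation of adaptive queries by nested modalities follows Laroussinie, Markey, and Oreiby \cite{LMO}. There are two further obstacles here. A model of polynomial size must force a guard of exponential size almost exactly. Moreover, the order of the rules provides complementation for free, so lower bounds for one expression do not transfer directly to strategies.

\paragraph{Outline.}
Sections 2 and 3 recall the models and the logic. Section 4 gives the general upper bounds and settles unary $k$. Section 5 treats binary $k$, and Section 6 treats consuming models. Section 7 lists what remains open.

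\section{PRELIMINARIES}

We follow \cite{AIMM} and spell out the conventions that matter for complexity.

\subsection{Resource-Bounded Fuzzy Game Structures}

\begin{definition}
An rfCGS, or \emph{model}, $G$ consists of finite sets $Ag$ of agents, $Ap$ of atoms, $Act$ of actions, and $St$ of states, together with:
\begin{itemize}
\item an initial state and a weight function $\ell:St\times Ap\to[0,1]$;
\item a nonempty set $d(a,q)$ of actions available to agent $a$ in state $q$;
\item a transition function giving a successor for each state and available joint action;
\item endowments $res:Ag\to\mathbb N$ and costs $consume:Ag\times Act\to\mathbb N$.
\end{itemize}
\end{definition}

Transitions are listed explicitly, weights are rational, and the numbers in $G$ are written in binary. A model is \emph{crisp} if its weights are $0$ or $1$. A \emph{history} is a nonempty finite path. A \emph{sink} is a state whose only successor is itself.

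\begin{definition}
A model is \emph{consuming} if every transition in which some agent plays an action of cost $0$ ends in a sink.
\end{definition}

\subsection{Fuzzy Operators}

The set $\mathcal F$ consists of functions $[0,1]^m\to[0,1]$. It includes the constants $\bot$ and $\top$, and the functions $\min$, $\max$, and $1-x$, written $\wedge$, $\vee$, and $\neg$. We assume that terms over $\mathcal F$ with rational constants have rational values computable in polynomial time. Some assumption of this kind is necessary, since a single computable connective can be arbitrarily hard to evaluate.

\subsection{Natural Strategies}

A \emph{condition} is a Boolean formula over $Ap$. It is evaluated classically in a state, an atom being true when its weight reaches a fixed rational threshold in $(0,1]$.

\paragraph{Memoryless Strategies.}
An $nr$-strategy for agent $a$ is a list of rules $(g,\alpha)$. The guard $g$ is a condition, and $\alpha$ must be available to $a$ wherever $g$ holds. The last guard is $\top$. The agent plays the action of the first rule whose guard holds.

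\paragraph{Recall-based Strategies.}
In an $nR$-strategy, guards are regular expressions over conditions, built with $\cdot$, $\cup$, and $^*$. They are matched against the whole history, and the first matching rule is used. Each rule must be \emph{admissible}: its action is available at the end of every history that matches its guard. The last guard is $\top^*$.

\paragraph{Natural Strategy Complexity.}
The size $|r|$ of a guard is its number of symbols other than parentheses. A power $r^j$ abbreviates $j$ copies of $r$ and is counted in full. The \emph{complexity} of a collective strategy is the total size of the guards of all its members.

An expression with $w$ occurrences of conditions has size at least $2w-1$. Its \emph{position automaton} \cite{Glushkov} is an equivalent nondeterministic finite automaton (NFA) without empty transitions. It has one state per occurrence and one initial state, which is never re-entered. We allow NFAs in general to have several initial states.

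\section{\HATL}

\paragraph{Syntax.}
For $p\in Ap$, $f\in\mathcal F$, $A\subseteq Ag$, and $k,b\in\mathbb N$, formulas are given by
\[
\varphi::=p\mid f[\varphi,\dots,\varphi]\mid\coop A^{\le k}_{\le b}\gamma,
\qquad
\gamma::=\X\varphi\mid\varphi\U\varphi\mid\varphi\R\varphi .
\]
We write $\mathbf F\varphi$ for $\top\U\varphi$ and $\mathbf G\varphi$ for $\bot\R\varphi$. A \emph{single-operator} formula has the form $\coop A^{\le k}_{\le b}\gamma$ with no strategic operator in $\gamma$.

\paragraph{Semantics.}
Let $out(q,s)$ be the set of infinite paths from $q$ on which $A$ follows $s$ and the other agents act freely. The strategy $s$ is \emph{feasible} from $q$ if, on each of these paths, the coalition spends at most $b$ in total and each $a\in A$ spends at most $res(a)$. This is the cumulative reading of budgets used in the proofs of \cite{AIMM}.

We set $\sem p(q)=\ell(q,p)$, apply connectives pointwise, and define
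\[
\sem{\coop A^{\le k}_{\le b}\gamma}(q)=\max_s\ \min_{\pi\in out(q,s)}\sem\gamma(\pi).
\]
Here $s$ ranges over the feasible strategies of complexity at most $k$, and $\max\emptyset=0$. For $\pi=q_1q_2\cdots$,
\begin{align*}
\sem{\X\psi}(\pi)&=\sem\psi(q_2),\\
\sem{\psi_1\U\psi_2}(\pi)&=\max_j\min\bigl(\sem{\psi_2}(q_j),\min_{i<j}\sem{\psi_1}(q_i)\bigr),\\
\sem{\psi_1\R\psi_2}(\pi)&=\min_j\max\bigl(\sem{\psi_2}(q_j),\max_{i<j}\sem{\psi_1}(q_i)\bigr).
\end{align*}
The logics \HATLr\ and \HATLR\ use $nr$- and $nR$-strategies, respectively. \emph{Model checking} asks whether $\sem\varphi(q)\ge\theta$, given $G$, $q$, $\varphi$, and a rational $\theta\in(0,1]$.

\begin{example}
Suppose that drones pay for moving and for hovering, while aborting the mission is free and ends the game. The model is consuming. The degree of $\coop{\mathit{carrier}}^{\le 20}_{\le 50000}\mathbf F\,\mathit{safe}$ is the best level of safety that the carrier can be sure to reach with guards of $20$ symbols and $50000$ units of energy.
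\end{example}

\section{MODEL CHECKING}

We first remove fuzziness. A \emph{crisp query} consists of $G,q,A,k,b$ and an objective $\X S_2$, $S_1\U S_2$, or $S_1\R S_2$, where $S_1,S_2\subseteq St$. It asks whether some feasible strategy of complexity at most $k$ enforces the objective from $q$.

\begin{lemma}\label{lem:crisp}
Model checking takes polynomial time with an oracle for crisp queries over the given model and bounds. For a single-operator formula, it reduces to one crisp query.
\end{lemma}

\begin{proof}
We compute the degrees of all subformulas at all states, bottom-up. The degree of $\coop A^{\le k}_{\le b}\gamma$ is either $0$ or the degree of an argument $\psi_i$ of $\gamma$ at some state. For $v>0$, it is at least $v$ exactly when the crisp query with $S_i=\{q':\sem{\psi_i}(q')\ge v\}$ is positive. Hence $2|St|$ queries determine it. By induction, each degree is the value of a term over $\mathcal F$ with at most $|\varphi|$ nodes, whose constants are weights or $0$. All arithmetic is therefore polynomial. For a single-operator formula, take $v=\theta$.
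\end{proof}

\subsection{\HATLr\ Model Checking}

Without recall, the encoding of the bounds makes no difference.

\begin{theorem}\label{thm:memoryless}
For either encoding of $b$, model checking \HATLr\ is in P for fixed $k$, and $\Delta_2^P$-complete for unary or binary $k$.
\end{theorem}

\begin{proof}
Given a strategy, keep the transitions that agree with it and the states reachable from $q$. The objective can be checked on this graph in polynomial time. Each of the $|A|+1$ budget constraints assigns a nonnegative cost to every node. If a node of positive cost lies on a cycle, the constraint fails. Otherwise the largest total cost is the weight of a heaviest path in the acyclic graph of strongly connected components. So feasibility is decidable in polynomial time, even for binary numbers.

For fixed $k$, a collective strategy is a string of $O(k)$ symbols over an alphabet of size $O(|G|)$, and we try all of them.

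For variable $k$, we can rewrite any strategy so that each agent has its default rule, preceded by one rule for each truth assignment occurring in $G$. The guard of that rule is the conjunction of literals describing the assignment. Thus $k$ can be capped at $|Ag|(3|Ap||St|+1)$. Crisp queries are then in NP, and Lemma~\ref{lem:crisp} gives $\Delta_2^P$. Hardness holds already for unary bounds \cite[Theorem 3]{AIMM}.
\end{proof}

\subsection{\HATLR\ Model Checking}

All our upper bounds for recall follow from the next proposition.

\begin{proposition}\label{prop:check}
Consider a crisp query and a candidate $nR$-strategy $s$ of complexity at most $k$. Admissibility is decidable in time $\mathrm{poly}(|G|,k)$. The property that $s$ is feasible and enforces the objective:
\begin{enumerate}
\item is decidable in time $\mathrm{poly}(|G|,2^k,\log(b+2))$;
\item is decidable in space $\mathrm{poly}(|G|,k,\log(b+2))$;
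\item has certificates of failure verifiable in time $\mathrm{poly}(|G|,k,b)$, if $G$ is consuming.
\end{enumerate}
\end{proposition}

\begin{proof}
Admissibility of a rule is a reachability question in the product of $G$ with the position automaton of its guard.

A \emph{configuration} consists of the current state and the set of active positions of all guards. There are at most $|St|2^k$ configurations, and each determines the actions of the coalition. Applying the check of Theorem~\ref{thm:memoryless} to the graph of configurations proves (1).

For (2), we guess a violating path one configuration at a time. Overspending is detected with binary counters. The objective $S_1\U S_2$ fails iff some path avoiding $S_2$ leaves $S_1$ or has more than $|St|2^k$ configurations. The objective $S_1\R S_2$ fails iff some path reaches a state outside $S_2$ with no earlier state in $S_1$. The case of $\X$ is immediate. Savitch's theorem makes the search deterministic.

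For (3), the case $A=\emptyset$ is a polynomial-time check on $G$, so let $A\ne\emptyset$. A certificate starts with the first $b+1$ steps of an outcome. If they do not end in a sink, the coalition has paid for each of them, and $s$ is infeasible. Otherwise they determine the whole outcome, on which we evaluate the objective.

It remains to certify overspending on such an outcome, since the agents may keep paying in the sink. The certificate lists the first $b+1$ steps at which the coalition pays, or all of them if there are fewer. If a budget is exceeded, these steps already exceed some budget. In the sink, the configuration evolves deterministically through at most $2^k$ values. So the next payment, if there is one, comes within $2^k$ steps. The listed indices thus have $O(k+\log(b+2))$ bits. We compute the actions at these indices by repeated squaring of Boolean transition matrices.
\end{proof}

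\begin{theorem}\label{thm:upper}
For either encoding of $b$, model checking \HATLR\ is in P for fixed $k$, in PSPACE for unary $k$, and in EXPSPACE for binary $k$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:crisp} and enumerate the strategies. For fixed $k$ there are polynomially many, and Proposition~\ref{prop:check}(1) applies. Otherwise use Proposition~\ref{prop:check}(2).
\end{proof}

All our lower bounds use crisp models of the following form. Each state \emph{displays} a letter. An atom is a set of letters and holds in the states that display one of them. The atoms are the singletons and the polynomially many sets named in the construction. A natural strategy is therefore a function of the displayed word. Every agent can use all its actions in every state. Agent $2$ is the opponent. It resolves choices by naming a successor, and an illegal name is replaced by a fixed legal one. A choice is \emph{secret} if it is stored in the state but not displayed. There are two sinks, $\win$ and $\lose$, which display their names.

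\begin{theorem}\label{thm:pspace}
For unary $k$ and either encoding of $b$, model checking \HATLR\ is PSPACE-complete. Hardness holds for $\coop1^{\le k}_{\le b}\mathbf F\win$, both on models without costs and with $b=0$, and on consuming models with binary $b$.
\end{theorem}

\begin{proof}
Take a deterministic polynomial-space machine and an input, and list its configurations one after another. This gives an alphabet $\Gamma$, a letter $acc$, a word $c_1\cdots c_m$ of polynomial length $m\ge3$, and a function $f$ with the following property. The input is accepted iff $acc$ occurs in the sequence continued by $c_{i+m}=f(c_i,c_{i+1},c_{i+2})$. If $acc$ occurs, it does so among the first $b=|\Gamma|^m+m$ letters.

The initial state displays a fresh letter. Agent $1$ plays letters of $\Gamma$, and each is displayed by the next state. It can also play $\halt$, which leads to $\win$ if $acc$ is displayed and to $\lose$ otherwise. The model compares the first $m$ letters with $c_1\cdots c_m$. Once in a play, agent $2$ may secretly choose the current position $i$. The model then stores letters $i$, $i+1$, and $i+2$, counts up to position $i+m$, and checks the recurrence. A failed check leads to $\lose$. The model has polynomial size.

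If the input is accepted, agent $1$ wins within $b+1$ steps with the rules
\[
(\top^*(acc\vee\win),\halt),\quad
(\top^i,c_i)_{1\le i\le m},\quad
(\top^*xyz\top^{m-3},f(x,y,z))_{x,y,z\in\Gamma},\quad
(\top^*,\halt).
\]
Let $k$ be their total size, which is polynomial.

Conversely, take a winning strategy and the outcome with no secret check. The word played ends in $acc$. Any violation of the recurrence would be caught in an outcome with the same display up to that point. So the word is a prefix of $c_1c_2\cdots$, and the input is accepted.

For the consuming version, let $\halt$ cost $0$, let all other actions cost $1$, and put $res(1)=b$. For the other version, set all costs and the budget to $0$. Membership follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{BINARY COMPLEXITY BOUNDS}

We now build games whose difficulty lies in the size of a winning strategy. We turn a tiling problem into a separation problem for two languages, and the separation problem into a game. The construction includes loud tiles, forbidden tiles, and length bounds, which are needed only in Section~\ref{sec:consuming}.

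\subsection{Tilings}

A \emph{tiling system} has a finite set $T_0$ of tiles, relations $H,V\subseteq T_0^2$, tiles $t_{\rm in}$ and $t_{\rm fin}$, a set of \emph{loud} tiles, and a unary number $n\ge1$. Put $N=2^n$. A \emph{tiling} is a nonempty rectangle of tiles with columns $0,\dots,N-1$. Horizontal neighbours are in $H$ and vertical neighbours are in $V$. The first row starts with $t_{\rm in}$ and the last row ends with $t_{\rm fin}$.

We use the standard simulation of machines by tilings \cite{vEB}. Given $n$ and a nondeterministic one-tape machine started on a blank tape, it produces in polynomial time a system whose tilings represent the accepting computations within $N$ cells. Each row represents a configuration, and the tile under the head records the instruction about to be executed.

We may designate some instructions as \emph{beeps}, which are never executed on cell $0$. The loud tiles are those that record a beep. Thus each row has at most one loud tile, and there is none in column $0$ or in the last row. We consider only systems of this kind.

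A set $S\subseteq\{1,\dots,N-1\}$ is \emph{sparse} if it contains no two consecutive numbers. It \emph{hits} a tiling if some loud tile lies in a column of $S$.

\subsection{A Separation Problem}

Let $\Pi>N$ be the product of the first $n+1$ primes. A \emph{piece} is an element of $T=T_0\times\{0,1,2\}$, and its second component is its \emph{mark}. Let $\Lambda$ be the set of \emph{loud pieces}, which have a loud tile and mark $0$. Put $C=T\cup\{\circ\}$ for a new symbol $\circ$. The alphabet $\Delta$ consists of the pieces, end markers $\lend$ and $\rend$, brackets $[_s$ and $]_s$ for $s\in C$, and digits $\zeta_1,\dots,\zeta_n$.

For $s=(t,\kappa)\in T$, and for $\circ$, define
\begin{align*}
\Op_s&=\{\,[_s\,,s\}, &
\Cl_s&=\{\,]_s\}\cup\{(t',\kappa'):(t,t')\notin V\text{ or exactly one of }\kappa,\kappa'\text{ is }0\},\\
\Op_\circ&=\{\,[_\circ\}\cup(T_0\times\{2\}), &
\Cl_\circ&=\{\,]_\circ\}\cup(T_0\times\{1,2\}).
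\end{align*}
An \emph{$s$-pair} in a word consists of positions $i$ and $i+N$ carrying letters of $\Op_s$ and $\Cl_s$, respectively. It is \emph{$S$-valid} if $s\in T$, or if $s=\circ$ and every $j\in\{1,\dots,N-1\}$ with a loud piece at position $i+j$ belongs to $S$.

\paragraph{Positive Words.}
Let $W_1=\zeta_1$ and $W_{i+1}=W_i\zeta_{i+1}W_i$. The Zimin word $W=W_n$ has length $N-1$. The \emph{training words} are $\lend\,[_s\,W\,]_s\,\rend$ for $s\in C$.

A \emph{candidate} is a word $\lend w\rend$ in which $w$ is a nonempty sequence of \emph{rows}. A row is a piece with nonzero mark followed by pieces with mark $0$. We require that the first and last tiles of $w$ are $t_{\rm in}$ and $t_{\rm fin}$. We also require that each row respects $H$, has length congruent to $N$ modulo $\Pi$, and starts with mark $2$ iff it contains a loud piece. Listing a tiling $\tau$ row by row gives a candidate $\code(\tau)$. Let $\Pos_0$ consist of the training words and the candidates.

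\paragraph{Negative Words.}
A word of $\Delta^+$ is \emph{thin} if it has at most one piece, at most one opening bracket, and at most one closing bracket. Let $\Neg_1$ contain the thin words in which, for every $s$, no letter of $\Op_s$ is followed by a letter of $\Cl_s$ at a distance congruent to $N$ modulo $\Pi$. With $Z$ the set of digits, put
\[
\Neg_2=\lend\,[_\circ\,Z^*\Lambda\Lambda Z^*\,]_\circ\,\rend,
\qquad
\Neg_0=\Neg_1\cup\Neg_2 .
\]

\begin{lemma}\label{lem:pairs}
Let $S$ be sparse. No word of $\Neg_0$ has an $S$-valid pair. A word of $\Pos_0$ has no $S$-valid pair iff it is the code of a tiling that $S$ does not hit.
\end{lemma}

\begin{proof}
Words of $\Neg_1$ have no pairs. In a word of $\Neg_2$, only the brackets can form a pair. They enclose two adjacent loud pieces, so this pair is not $S$-valid. The brackets of a training word form an $S$-valid pair.

Every row of a candidate has length at least $N$, because $\Pi>N$. In a longer row, the first piece $s$ starts an $s$-pair. Hence a candidate has no $s$-pair with $s\in T$ iff its rows have length $N$ and respect $V$, that is, iff it is the code of a tiling. In such a code, the $\circ$-pairs join the start of a row containing a loud tile to the start of the next row. Such a pair is $S$-valid iff the column of that tile is in $S$.
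\end{proof}

A \emph{test} is a language given both by a deterministic automaton (DFA) and by a regular expression whose conditions are sets of letters.

\begin{lemma}\label{lem:tests}
In polynomial time one can compute Boolean formulas over tests that define $\Pos_0$ and $\Neg_0$, and an expression $r_0^-$ that matches all of $\Neg_0$ and nothing in $\Pos_0$.
\end{lemma}

\begin{proof}
Call a subset of $\Delta^+$ \emph{elementary} if it has a DFA with $O(1)$ states. The letters then fall into $O(1)$ classes, so Kleene's theorem gives an expression of size $O(1)$. No symbol for the empty word is needed, since the language omits it.

The word $W$ is the only digit word with the following property for every $i$: after erasing the digits below $\zeta_i$, it alternates between $\zeta_i$ and higher digits, beginning and ending with $\zeta_i$. Uniqueness follows by downward induction on $i$. So the set of training words is an intersection of elementary languages. One fixes the shape, one for each $s$ says that $[_s$ occurs iff $]_s$ does, and $n$ describe $W$.

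The conditions on candidates are also elementary, taking one for each pair outside $H$, except for the row lengths. For a prime $p\mid\Pi$, let $\rho=(N-1)\bmod p$. Let $Y$ be the set of pieces with mark $0$. The row lengths modulo $p$ are checked by
\[
\lend\bigl((T\setminus Y)\,Y^\rho(Y^p)^*\bigr)^*\rend .
\]

Thinness and $\Neg_2$ are elementary. For letters $x,y$, write $\bar x=\Delta\setminus\{x\}$ and put
\[
E_{x,y,p}=\bar x^*\,x\,\bar y^{\rho}(\bar y^p)^*\,y\,\Delta^* .
\]
Both displayed expressions have DFAs with $O(p)$ states. In a thin word, each piece or bracket occurs at most once. So a thin word lies outside $\Neg_1$ iff it satisfies
\[
\bigvee_{s\in C}\ \bigvee_{x\in\Op_s,\ y\in\Cl_s}\ \bigwedge_{p\mid\Pi}E_{x,y,p}.
\]

Finally, let $r_0^-$ describe $\Neg_2$ together with the thin words that are not training words. This is a union of polynomially many elementary languages. It contains $\Neg_1$, because training words have a pair. It contains no training word. It contains no candidate either, since candidates have at least two pieces and no bracket.
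\end{proof}

\paragraph{Stretching.}
We now magnify the price of one automaton state. Let $\mu\ge3$ be odd, and put
\[
M=\mu(\mu+1)(\mu+2),\qquad D=|C|N+2,\qquad\Sigma=\Delta\cup\{\square\}.
\]
Call a quantity \emph{small} if it is at most $\mu^2$ times a polynomial in the input size that does not depend on $\mu$. Since $M>\mu^3$, a polynomially large $\mu$ makes any given small quantity at most $M/2$.

For $w\in\Delta^+$, obtain $h(w)$ by inserting $\square^{M-1}$ between every two consecutive letters. Define
\[
\Pos=h(\Pos_0),\qquad
\Neg=h(\Neg_0)\cup\{w\in\Sigma^*:|w|\not\equiv1\pmod M\}.
\]
We make the tests and $r_0^-$ ignore $\square$. In a DFA we add loops. In an expression we replace each condition $g$ by $g\,\square^*$ and prepend $\square^*$. The three factors of $M$ are pairwise coprime, so
\[
r^-=r_0^-\ \cup\bigcup_{\nu\in\{\mu,\mu+1,\mu+2\}}\ \bigcup_{0\le j<\nu,\ j\ne1}\Sigma^j(\Sigma^\nu)^*
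\]
matches all of $\Neg$ and nothing in $\Pos$. Its size is small. Separating the two languages in the opposite direction is far more expensive.

\begin{proposition}\label{prop:sep}
\leavevmode
\begin{enumerate}
\item For each sparse $S$ there is an expression $r_S$ of size $2DM+2|C|+1$ that matches nothing in $\Neg$. It matches all of $\Pos$ except the words $h(\code(\tau))$ for which $S$ does not hit $\tau$.
\item Fix a set of \emph{forbidden} tiles and a bound $L\ge(D+1)M^2$, possibly infinite. Let $\Rel$ be the set of words over $\Sigma$ of length at most $L$ with no forbidden tile. Suppose that an NFA with fewer than $(D+1)M$ states accepts all of $\Pos\cap\Rel$ and nothing in $\Neg\cap\Rel$. Then some sparse set hits every tiling $\tau$ with $h(\code(\tau))\in\Rel$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $g_{s,i}$ be the atom $\Sigma\setminus\Lambda$ if $s=\circ$ and $i\notin S$, and the atom $\Sigma$ otherwise. Put
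\[
r_S=(\Sigma^M)^*\Bigl(\bigcup_{s\in C}\Op_s\,\Sigma^{M-1}g_{s,1}\,\Sigma^{M-1}\cdots g_{s,N-1}\,\Sigma^{M-1}\,\Cl_s\Bigr)(\Sigma^M)^* .
\]
This expression has $2M+|C|(NM+1)=DM+|C|$ occurrences of atoms and two stars, which gives the stated size. It matches only words of length $1$ modulo $M$, and it matches $h(w)$ iff $w$ has an $S$-valid pair. Now apply Lemma~\ref{lem:pairs}.

(2) Let $\mathcal B$ be the NFA. Delete its transitions on pieces with forbidden tiles, and then the states that lie on no accepting run.

\emph{Step 1: choosing a phase.} Suppose that $\mathcal B$ accepts a word whose length is not $1$ modulo $M$. By taking the product with a counter, it accepts such a word of length below $(D+1)M^2$. That word is in $\Neg\cap\Rel$, which is impossible. Consequently, all words leading to a given state have the same length modulo $M$, which we call its \emph{phase}. For some $j\in\{0,\dots,M-1\}$, at most $D$ states have phase $1+j$ modulo $M$. Fix such a $j$. For $u,v\in\Delta^+$ and a piece $c$, write
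\[
\mathit{pre}(u)=h(u)\square^j,\qquad
\mathit{suf}(v)=\square^{M-1-j}h(v),\qquad
\hat c=\square^{M-1-j}c\,\square^j .
\]

\emph{Step 2: identifying the states of this phase.} Consider the $D$ indices in $\{0,\infty\}\cup(C\times\{1,\dots,N\})$. For each index $\lambda$, we cut a training word into two parts $u_\lambda v_\lambda$:
\begin{align*}
u_0&=\lend, & v_0&=[_\circ\,W\,]_\circ\,\rend,\\
u_{(s,i)}&=\lend\,[_s\,W[1..i-1], & v_{(s,i)}&=W[i..N-1]\,]_s\,\rend,\\
u_\infty&=\lend\,[_\circ\,W\,]_\circ, & v_\infty&=\rend .
\end{align*}
The words that we assemble from these parts have at most $2N+4$ letters, so their images under $h$ have length at most $L$.

Let $\lambda\ne\infty$ and $\lambda'\ne0$, and let $c$ be empty or a piece. The word $u_\lambda c\,v_{\lambda'}$ is thin, and its brackets and its piece are at distance at most $2N$ from each other. Since $\Pi>N$,
\begin{equation}\label{eq:thin}
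u_\lambda c\,v_{\lambda'}\text{ has a pair or belongs to }\Neg_1 .
\end{equation}
If moreover $\lambda\ne\lambda'$, then $u_\lambda v_{\lambda'}$ has no pair. Indeed, a pair needs both brackets, with $\lambda=(s,i)$ and $\lambda'=(s,i')$, and their distance is $N+i-i'$. Thus
\begin{equation}\label{eq:fool}
u_\lambda v_{\lambda'}\in\Neg_1\quad\text{whenever }\lambda\ne\infty,\ \lambda'\ne0,\ \lambda\ne\lambda' .
\end{equation}
For every index $\lambda$, let $y_\lambda$ be the state reached after $\mathit{pre}(u_\lambda)$ in some accepting run on $h(u_\lambda v_\lambda)$. If $y_\lambda=y_{\lambda'}$, then $\mathcal B$ accepts both $h(u_\lambda v_{\lambda'})$ and $h(u_{\lambda'}v_\lambda)$. For distinct indices, \eqref{eq:fool} excludes one of these. So the $D$ states $y_\lambda$ are distinct, and they are \emph{all} the states of the chosen phase.

\emph{Step 3: reading off a sparse set.} Write $\lambda\xrightarrow{c}\lambda'$ if $\hat c$ labels a path from $y_\lambda$ to $y_{\lambda'}$. In that case $\mathcal B$ accepts $h(u_\lambda c\,v_{\lambda'})$. Define
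\[
S=\{\,i<N:(\circ,i)\xrightarrow{c}(\circ,i+1)\text{ for some }c\in\Lambda\,\}.
\]
If $i,i+1\in S$, then $\mathcal B$ accepts $h(u_{(\circ,i)}cc'v_{(\circ,i+2)})$ for some $c,c'\in\Lambda$. This word lies in $h(\Neg_2)\cap\Rel$, which is impossible. Hence $S$ is sparse.

\emph{Step 4: the set hits every relevant tiling.} Let $\code(\tau)=\lend c_1\cdots c_m\rend$ have its image in $\Rel$, and fix an accepting run on that image. By Step 2, the state after $\mathit{pre}(\lend c_1\cdots c_l)$ is $y_{\lambda_l}$ for some index $\lambda_l$. Since $\mathcal B$ accepts $h(u_0v_{\lambda_0})$ and $h(u_{\lambda_m}v_\infty)$, statement \eqref{eq:fool} gives $\lambda_0=0$ and $\lambda_m=\infty$.

Consider a step $\lambda\xrightarrow{c}\lambda'$ with $\lambda\ne\infty$ and $\lambda'\ne0$. By \eqref{eq:thin}, the word $u_\lambda c\,v_{\lambda'}$ has an $s$-pair for some $s$. There are three possibilities:
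\begin{itemize}
\item[(i)] it joins $c$ to the closing bracket, so $c\in\Op_s$ and $\lambda'=(s,1)$;
\item[(ii)] it joins the two brackets, so $\lambda=(s,i)$ and $\lambda'=(s,i+1)$ for some $i$;
\item[(iii)] it joins the opening bracket to $c$, so $\lambda=(s,N)$ and $c\in\Cl_s$.
\end{itemize}
The first step of the run that enters $\infty$ satisfies (iii). Let $l$ be the first step satisfying (iii), so that $\lambda_{l-1}=(s,N)$ and $c_l\in\Cl_s$. An earlier step entering $(s,i)$ must satisfy (ii) if $i>1$, and (i) if $i=1$. Going backwards, we find $c_{l-N}\in\Op_s$ and
\[
(s,i)\xrightarrow{c_{l-N+i}}(s,i+1)\qquad(1\le i<N).
\]
So $c_{l-N}$ and $c_l$ form an $s$-pair, which is $S$-valid by the definition of $S$. By Lemma~\ref{lem:pairs}, $S$ hits $\tau$.
\end{proof}

\subsection{From Separation to Strategies}

Asking an agent to tell $\Pos$ from $\Neg$ would not force a large strategy, since it could use $r^-$ followed by a default rule. We instead ask it to keep track of a bit through a sequence of words.

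Let $E_1,\dots,E_m$ be the tests of Lemma~\ref{lem:tests}, and let $Q=\{?_1,\dots,?_m\}$ be new letters. Let $e\in Q^+$ list the tests at the leaves of the two formulas, from left to right. This word does not depend on $\mu$.

An \emph{item} is either the letter $\flip$ or a \emph{block} $\#we$ with \emph{content} $w\in\Sigma^*$. A block is \emph{positive} if $w\in\Pos$ and \emph{negative} if $w\in\Neg$. These blocks and $\flip$ are the \emph{legal} items. A sequence $u$ of legal items determines a bit $\beta(u)$. The bit starts at $0$, the letter $\flip$ flips it, a positive block leaves it unchanged, and a negative block resets it to $0$.

\paragraph{The Arena.}
Agent $1$ has actions $0$ and $1$. The initial state displays $\start$ and stores the bit $0$. Agent $2$ then displays items, one letter at a time. In place of a new item, it may display the letter $!$.
\begin{itemize}
\item On $\flip$, the stored bit is flipped.
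\item On $\#$, agent $2$ secretly selects a test $E_i$. While the content $w$ is displayed, the arena runs the DFA of $E_i$, counts $|w|$ modulo $M$, and checks whether $w\in h(\Delta^+)$.
\item At a letter $?_j$, the action of agent $1$ is its answer to whether $w\in E_j$. If $j=i$ and the answer is wrong, the play moves to $\lose$.
\item At the end of the block, the arena classifies $w$, using the answers as the values of the tests. If the result is positive, it keeps the bit. Otherwise, if the result is negative, it resets the bit. In the remaining case it moves to $\win$.
\item At $!$, the play moves to $\win$ if agent $1$ plays the stored bit, and to $\lose$ otherwise.
\end{itemize}
A formula whose leaf values arrive from left to right can be evaluated by storing only the next leaf that matters, or the result. The arena therefore has size polynomial in $M$ and in the size of the tiling system.

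\begin{proposition}\label{prop:arena}
\leavevmode
\begin{enumerate}
\item Let $r$ be an expression over $\Sigma$ that matches nothing in $\Neg$. Agent $1$ has a strategy, of complexity $|r|$ plus a small quantity, that avoids $\lose$ as long as $r$ matches the content of every completed positive block.
\item Let $\Rel\subseteq\Sigma^*$, and let $s$ be a strategy of complexity at most $k$, possibly with further actions. Suppose that, for every sequence $u$ of at most $6k+3$ legal items with contents in $\Rel$, the following holds. On each history consistent with $s$ that displays a prefix of $\start u\,!$, the strategy plays $0$ or $1$ and does not move to $\lose$. Then some NFA with at most $(k+3)/2$ states accepts all of $\Pos\cap\Rel$ and nothing in $\Neg\cap\Rel$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Use the following rules, in this order:
\begin{align*}
&(\top^*\,\#\,E_i\,Q^*\,?_i,\ 1)\quad\text{for }1\le i\le m,\\
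&(\top^*Q,\ 0),\\
&\Bigl(\start\,\bigl(\#\Sigma^*Q^*\ \cup\ \flip\,(\#\,r\,Q^*)^*(\flip\cup\#\,r^-Q^*)\bigr)^*\,!,\ 0\Bigr),\\
&(\top^*,\ 1).
\end{align*}
The first two lines answer all questions truthfully. Hence, when $\start u\,!$ is displayed, $u$ is legal and the stored bit is $\beta(u)$. The third guard describes the ways to return to bit $0$. Either one block is read at bit $0$, or a flip is followed by positive blocks and then by a flip or a negative block. The letters $\#$ and $\flip$ force every match to respect the boundaries of items. Among the contents in $u$, the expression $r$ matches exactly the positive ones and $r^-$ exactly the negative ones. So this guard matches iff $\beta(u)=0$. The expression $r$ occurs once, and everything else is small.

(2) Let $I$ consist of $\flip$ and the positive blocks with content in $\Rel$. Let $J$ consist of $I$ and the negative blocks with content in $\Rel$. Take $u\in J^*$ with at most $6k+3$ items. The strategy answers truthfully along $u$, since its first wrong answer would lead to $\lose$ had agent $2$ selected that test. So $\start u\,!$ can be displayed, and
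\begin{equation}\label{eq:correct}
s(\start u\,!)=\beta(u).
\end{equation}

\emph{Step 1: removing the priorities.} Let the rules be $(r_1,\alpha_1),(r_2,\alpha_2),\dots$; there are at most $k$ of them. Start with $j=1$ and the empty word $z$. We maintain that $z\in I^*$ has $3(j-1)$ items and that no guard before $r_j$ matches a word of $\start J^*zI^*\,!$.

Suppose that, for some block $B\in I$, the guard $r_j$ matches no word of $\start J^*B\flip B\,zI^*\,!$. Then replace $z$ by $B\flip Bz$ and increase $j$. This preserves the invariant. The last guard is $\top^*$, so the process stops. We obtain $j$ and a word $z$ of at most $3k$ items such that:
\begin{itemize}
\item[(a)] the strategy plays $\alpha_j$ on every word of $\start J^*zI^*\,!$ that matches $r_j$;
\item[(b)] for every block $B\in I$, the guard $r_j$ matches a word of $\start J^*B\flip B\,zI^*\,!$.
\end{itemize}

\emph{Step 2: assigning bits to states.} The position automaton of $r_j$ has at most $(k+3)/2\le k+1$ states. Call a state \emph{useful} if a word of $\start J^*$ leads to it and a word of $I^*zI^*\,!$ is accepted from it. By removing loops between item boundaries, we can take each starred factor to have at most $k$ items.

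For a useful state $q$, fix $y\in I^*zI^*$ with at most $5k$ items such that $y\,!$ is accepted from $q$. Let $\start x$ lead to $q$, where $x\in J^*$ has at most $k+3$ items. By (a) and \eqref{eq:correct}, we have $\beta(xy)=\alpha_j$. The word $y$ has no negative block, so it acts on the bit as a permutation. Hence $\beta(x)$ is the same for all such $x$. Call this value $\beta(q)$.

\emph{Step 3: extracting a separator.} Keep the states of the automaton and its transitions on $\Sigma$. Make a state initial if $\#$ leads to it from a useful state. Make a state final if $e$ leads from it to a useful state $q$ with $\beta(q)=1$.

Let $w\in\Pos\cap\Rel$ and $B=\#we$. By (b), there is a path
\[
q_0\xrightarrow{B}q_1\xrightarrow{\flip}q_2\xrightarrow{B}q_3
\]
through useful states. Reach $q_0$ with at most $k$ items. Step 2 then gives $\beta(q_1)=\beta(q_0)$ and $\beta(q_3)=1-\beta(q_0)$. One of these values is $1$, so $w$ is accepted.

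Let $w\in\Neg\cap\Rel$. If $\#we$ leads from a useful state to a useful state $q$, then $q$ is reached by at most $k+1$ items, the last of which resets the bit. So $\beta(q)=0$, and $w$ is rejected.
\end{proof}

From now on we set
\begin{equation}\label{eq:k}
k=(2D+1)M .
\end{equation}
For a suitable polynomial $\mu$, the size of $r_S$ plus any given small quantity is at most $k$. On the other hand, $(k+3)/2<(D+1)M$, since $M>3$. The two propositions now fit together.

\begin{theorem}\label{thm:expspace}
For binary $k$ and either encoding of $b$, model checking \HATLR\ is EXPSPACE-complete. Hardness holds for $\coop1^{\le k}_{\le0}\mathbf G\neg\lose$ on crisp two-agent models without costs, in which agent $1$ has two actions, both always available.
\end{theorem}

\begin{proof}
Membership is part of Theorem~\ref{thm:upper}. By simulating exponential-space machines without beeps, it is EXPSPACE-hard to decide that a system without loud tiles has no tiling. Given such a system, build the arena with all costs $0$, and take $k$ from \eqref{eq:k}. The arena has polynomial size, and $k$ has polynomially many bits.

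If there is no tiling, $r_\emptyset$ matches all of $\Pos$. Proposition~\ref{prop:arena}(1) then gives a strategy of complexity at most $k$ that never reaches $\lose$.

Conversely, suppose that such a strategy exists. Proposition~\ref{prop:arena}(2), with $\Rel=\Sigma^*$, gives a separating NFA with fewer than $(D+1)M$ states. By Proposition~\ref{prop:sep}(2), some set hits every tiling. There are no loud tiles, so there is no tiling.
\end{proof}

These instances use neither costs nor fuzziness, so the theorem also holds for \NatATL\ with recall. It does not depend on counting concatenation symbols either. If they are free, then $|r_S|=DM+2|C|+1$, the extracted NFA has at most $k+1$ states, and $k=DM+M/2$ works.

\section{CONSUMING MODELS}\label{sec:consuming}

In a consuming model, the budget limits how long a feasible play can stay outside a sink. We show that space complexity then gives way to two levels of alternation.

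Recall that $\Delta_3^P=\mathrm P^{\Sigma_2^P}$, and that $\SE=\mathrm{NEXP}^{\mathrm{NP}}$ is the second level of the weak exponential hierarchy. A language is in $\Sigma_2^P$, respectively $\SE$, iff membership of $y$ can be written as
\begin{equation}\label{eq:ea}
\exists\xi\in\{0,1\}^K\ \forall\eta\in\{0,1\}^K\quad\mathcal V(y,\xi,\eta).
\end{equation}
Here $K\ge|y|$ is polynomial, respectively exponential, in $|y|$, and $\mathcal V$ is decidable in time polynomial in $K$ (see \cite{Luck}).

\begin{theorem}\label{thm:consuming}
On consuming models, model checking \HATLR\ is:
\begin{enumerate}
\item $\Delta_3^P$-complete if $k$ and $b$ are unary, and in that case $\Sigma_2^P$-complete for single-operator formulas;
\item $\mathrm P^{\SE}$-complete if $k$ and $b$ are binary, and in that case $\SE$-complete for single-operator formulas.
\end{enumerate}
Hardness holds on crisp three-agent models with costs in $\{0,1\}$.
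\end{theorem}

\begin{proof}
Let $\mathcal C$ be $\Sigma_2^P$ in case (1) and $\SE$ in case (2). A crisp query is positive iff some admissible strategy of complexity at most $k$ has no certificate of failure. By Proposition~\ref{prop:check}(3), this question is in $\mathcal C$. Lemma~\ref{lem:crisp} gives all four upper bounds.

For the lower bounds, fix a polynomial-time machine with an oracle in $\mathcal C$, and an input $x$. We may assume that it asks exactly $m$ queries and accepts iff the last answer is yes. By padding, one value of $K$ in \eqref{eq:ea} serves for all queries that it can ask on $x$. Let $z_{2i-1}$ be the correct answer to the $i$th query, and let $z_{2i}=\neg z_{2i-1}$.

\emph{Step 1: tiling systems.} We define $2m$ nondeterministic machines, with $x$ built into their control. Besides beeps, they have instructions ``claim $z_j$'', which have no effect. Machine $2i$ claims $z_{2i-1}$ and accepts. Machine $2i-1$ proceeds as follows.
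\begin{itemize}
\item It guesses the answers to the queries $j<i$. It claims $z_{2j-1}$ for a guessed yes and $z_{2j}$ for a guessed no. It then computes the resulting $i$th query $y$.
\item It guesses $\xi\in\{0,1\}^K$ and, for $1\le j\le K$, beeps once on cell $3j+\xi_j$.
\item It guesses $\eta\in\{0,1\}^K$ and accepts iff $\mathcal V(y,\xi,\eta)$ is false.
\end{itemize}
Choose $N=2^n$, polynomial in $K+|x|$, above all running times. The tilings of the resulting systems have at most $N$ rows. Add unusable tiles so that all systems have equally many tiles. They can then share the same $D$, $M$, and $k$.

Call a tile \emph{forbidden} if it records a claim of a false $z_j$. This notion is used only in the analysis. We have
\begin{equation}\label{eq:z}
z_i\text{ is true}\iff\text{some sparse set hits all tilings of system $i$ that have no forbidden tile.}
\end{equation}
For even $i$, no tiling has a loud tile, and a tiling without forbidden tiles exists iff $z_{i-1}$ is true. For odd $i$, the tilings without forbidden tiles represent the counterexamples $(\xi,\eta)$ for the correct query $y$. If $\xi^*$ witnesses \eqref{eq:ea}, then every counterexample has $\xi\ne\xi^*$. So the sparse set $\{3j+1-\xi^*_j:1\le j\le K\}$ hits all these tilings. Conversely, let a sparse set $S$ hit all of them. Choose each $\xi_j$ so that $3j+\xi_j\notin S$. No counterexample has this $\xi$, so \eqref{eq:ea} holds.

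\emph{Step 2: the model.} Put $L=(D+1)^2M^2$, which bounds the length of $h(\code(\tau))$ for every tiling $\tau$. Let $\Theta$ be the least product of an initial segment of the primes that exceeds $2+(6k+3)(1+L+|e|)$ for all $2m$ systems.

\emph{Stage $i$} is the arena of system $i$, with initial state $q_i$. All stages share $\win$ and $\lose$. We add states $\ask_1,\dots,\ask_{2m}$, which display the letter $\ask$. Agent $1$ gains the actions $\mathit{object}$ and $\halt$. A new agent $3$, the timekeeper, has the actions $\mathit{go}$ and $\halt$.

In the first step of a stage, agent $2$ secretly selects a prime $p\mid\Theta$. The stage counts the states visited in it modulo $p$. In a non-sink state of a stage, the first applicable case below determines the transition.
\begin{itemize}
\item If agent $1$ plays $\halt$, move to $\lose$.
\item If agent $3$ plays $\halt$, move to $\win$ if $p$ divides the count. Otherwise, and always in $q_i$, move to $\lose$.
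\item If agent $1$ objects, move to $\ask_j$ if the displayed letter is a piece that records a claim of $z_j$. If no claim is displayed, move to $\lose$.
\item Otherwise, proceed as in the arena.
\end{itemize}
From $\ask_j$, the play moves to $\lose$ if an agent plays $\halt$, and to $q_j$ otherwise. The action $\halt$ costs $0$ and all other actions cost $1$, so the model is consuming. Set $b$ and all endowments to $2\Theta$.

\emph{Step 3: one stage.} Call a play \emph{successful} if it reaches a state displaying $\win$ or $\ask$, and the first such state is $\win$ or some $\ask_j$ with $z_j$ false. We claim that the coalition $\{1,3\}$ has a feasible strategy of complexity at most $k$ ensuring success from $q_i$ iff $z_i$ is true.

Suppose that $z_i$ is true, and take $S$ from \eqref{eq:z}. Both agents begin with the rule $(\top^*\{\win,\lose,\ask\},\halt)$. Agent $1$ continues with one rule for each false $z_j$, which objects when a claim of $z_j$ is displayed. It ends with the rules of Proposition~\ref{prop:arena}(1) for $r_S$. Agent $3$ continues with the rules
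\[
(\top^j(\top^p)^*,\mathit{go})\qquad\text{for all primes }p\mid\Theta\text{ and }0<j<p,
\]
and ends with $(\top^*,\halt)$. Within the stage, it therefore stops exactly at count $\Theta$.

A completed block contains no forbidden tile, so $r_S$ matches its content if the block is positive. Hence the play is successful within $\Theta$ steps, and nothing is paid afterwards. The rules of agent $3$ have size polynomial in $\log\Theta$, and so polynomial in $|x|$ and $\log\mu$. The total complexity is thus $|r_S|$ plus a small quantity. For a suitable polynomial $\mu$, this is at most $k$.

Conversely, take a strategy of complexity at most $k$ that ensures success. Consider an outcome prefix that stays in the stage and has fewer than $\Theta$ states. Agent $1$ does not stop there. Neither does agent $3$: some prime $p\mid\Theta$ does not divide the count, and the same word is displayed when agent $2$ selects that prime. If no forbidden tile is displayed, agent $1$ does not object either, since that would lead to $\lose$ or to $\ask_j$ with $z_j$ true. So it plays $0$ or $1$ as in the arena, and does not move to $\lose$.

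Let $\Rel$ consist of the words of length at most $L$ without forbidden tiles. By the choice of $\Theta$, the strategy of agent $1$ satisfies the hypothesis of Proposition~\ref{prop:arena}(2). Proposition~\ref{prop:sep}(2) then gives a sparse set that hits all tilings without forbidden tiles. By \eqref{eq:z}, $z_i$ is true. This proves the claim.

\emph{Step 4: chaining the stages.} Let $\Phi_0=\bot$ and
\[
\Phi_i=\coop{1,3}^{\le k}_{\le b}\Bigl(\neg\ask\ \U\ \bigl(\win\vee(\ask\wedge\coop\emptyset^{\le0}_{\le0}\X\neg\Phi_{i-1})\bigr)\Bigr).
\]
Every $\Phi_i$ is false in $\lose$. We show by induction on $i$ that, for all $j\le i$, the formula $\Phi_i$ holds in $q_j$ iff $z_j$ is true. Stage $j$ leads directly to $\ask_{j'}$ only for $j'<j$. The successors of that state are $\lose$ and $q_{j'}$. By the induction hypothesis, the right argument of $\U$ holds there iff $z_{j'}$ is false. So the objective of $\Phi_i$ expresses success from $q_j$, and Step 3 applies.

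Thus $x$ is accepted iff $\Phi_{2m-1}$ holds in $q_{2m-1}$. The model has polynomial size, and $k$ and $b$ have polynomially many bits. In case (1), the numbers $N$, $k$, and $L$ are polynomial. So is $\Theta$, which exceeds its defining threshold by at most the factor of its largest prime. Both bounds can then be written in unary.

Finally, for a language in $\mathcal C$, take the single query $x$ and only stage $1$, which has no claims. By Step 3, $x$ is in the language iff $\coop{1,3}^{\le k}_{\le b}\mathbf F\win$ holds in $q_1$.
\end{proof}

\section{CONCLUSION}

We have determined the complexity of model checking \HATL\ on arbitrary explicit models, for unary and for binary bounds, under whole-play budgets and polynomial-time fuzzy terms. Without recall, binary bounds add nothing. With recall, the encoding of $k$ makes the difference between PSPACE-completeness and EXPSPACE-completeness, and one crisp safety goal is enough for the latter. The encoding of $b$ matters in our classification only on consuming models. There, unary bounds bring the problem down to $\Delta_3^P$, and binary bounds bring it down to $\mathrm P^{\SE}$.

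Two questions remain open. On consuming models with binary $k$ and unary $b$, our results place the recall problem only between $\Delta_3^P$ and $\mathrm P^{\SE}$. The argument of Proposition~\ref{prop:arena} needs plays with a number of items proportional to $k$, which such a budget cannot pay for. We also do not know whether EXPSPACE-hardness holds for a single reachability goal, since the opponent in Theorem~\ref{thm:expspace} may prolong a play indefinitely.

\end{document}
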